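\documentclass{article}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}_2}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathscr{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Coupled Particles and the Cost of Normalizing Constants\\
for Sequential Monte Carlo on Product Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beskos, Crisan, Jasra and Whiteley \cite{bcjw} showed that a Sequential Monte Carlo (SMC) sampler estimates the normalizing constant of a target with $d$ i.i.d.\ co-ordinates, with bounded relative $\mathbb{L}_2$-error, from $\mathcal{O}(d^2)$ one-dimensional Markov transitions. We determine how far this cost falls when the particles keep the same kernels but move dependently. The log-density is assumed bounded and non-constant, and the kernels are products of uniformly minorized ones. We optimize over all deterministic annealing schedules and all unbiased resampling rules. With independent moves, or without resampling, the optimal cost has order $d^2$. If the particles are coupled separately in each co-ordinate, as in Latin hypercube sampling, the cost is at least of order $d^{5/3}$. This is attained up to logarithms when the kernels are Lipschitz in the temperature and dominate a multiple of the reference measure. With unrestricted couplings the optimal order is exactly $d^{3/2}\sqrt{\log d}$, and six particles attain it. Cost counts transitions only, and the optimal couplings use information that is in general unavailable. However, for random-walk Metropolis on a compact interval with a Lipschitz log-density, sorting the particles and stratifying their random numbers already gives cost $d^{21/11+o(1)}$.
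\end{abstract}

\section{Introduction}

Normalizing constants of high-dimensional distributions are needed for Bayesian model comparison and in statistical physics. SMC samplers \cite{ddj,neal} estimate them without bias. A population of $N$ weighted particles is taken through $p$ bridging distributions. At each step the particles are moved by a Markov chain Monte Carlo (MCMC) kernel, reweighted, and possibly resampled.

The effect of dimension on this method was analysed in \cite{bcj,bcjw}, for targets with $d$ i.i.d.\ co-ordinates and kernels that update the co-ordinates independently. Theorem 3.2 of \cite{bcjw} states that, with $p=d$ and no resampling, the relative $\mathbb{L}_2$-error of the estimate converges to $(e^{\sigma^2}-1)/N$. Here $\sigma^2$ is an integral of MCMC asymptotic variances. Their Theorem 3.3 gives a limit of the same order with resampling. In both cases a bounded error costs $\mathcal{O}(d^2)$ one-dimensional transitions.

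Later work arrives at the same budget of about $d$ particle moves. Under an idealized mixing assumption, Syed et al.\ \cite{syed} find that the best trade-off between particles and steps has $Np$ of order $d$ for product targets. For tempering beyond product targets, Le Fay, Chopin and Vihola \cite{lefay} bound the cost by about $d$ mixing times, and Patel, Campbell and Bouchard-C\^ot\'e \cite{patel} give a central limit theorem for a single particle. There are worst-case lower bounds for algorithms that receive independent samples at temperatures of their choice \cite{kolm,guo}. Sub-quadratic algorithms exist for some spin systems \cite{anand,chen}, but they are based on marginal probabilities and are not SMC samplers.

In these analyses of SMC the particles move independently given the past. Unbiasedness does not require this, and dependent moves are used in array-RQMC \cite{llt}, sequential quasi-Monte Carlo \cite{gc} and antithetic particle filters \cite{bo}. The theory of those methods keeps $d$ fixed, and the gain from sequential quasi-Monte Carlo is observed to shrink quickly as $d$ grows \cite{cg}. We show that, for the samplers of \cite{bcjw}, dependence changes the power of $d$ in the cost, and we find by how much.

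\subsection{Problems Addressed}

The first problem is to find lower bounds. Ours hold for each individual target and kernel family satisfying the boundedness and minorization conditions of \cite{bcjw}. They assume neither reversibility nor perfect mixing, and they allow any deterministic schedule and any unbiased resampling rule. Resampling alone cannot improve on $d^2$, and neither can coupling alone. Together they cannot improve on $d^{5/3}$ if the coupling treats the co-ordinates independently, nor on $d^{3/2}\sqrt{\log d}$ in general.

The second problem is whether the last two bounds can be reached. Under two further conditions on the kernels, we reach $d^{5/3}$ up to logarithms. The construction gives the particles geometrically decreasing weights, so that light particles cancel the sampling error of heavy ones. We reach $d^{3/2}\sqrt{\log d}$ up to a constant, under minorization alone, with six particles.

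The third problem is whether any of this gain is available to a simple algorithm. We show that it is, for random-walk Metropolis kernels on an interval. To our knowledge these are the first sub-quadratic bounds for SMC samplers in the framework of \cite{bcjw}.

Several ingredients are borrowed. The martingale in Section \ref{sec:mart} is standard \cite{delmoral}. Stein \cite{stein} showed that Latin hypercube sampling removes the additive part of an integrand. The $d^{5/3}$ lower bound uses the trace inequality behind the Welch bound \cite{welch}. The matching construction combines the vertex argument of Beck and Fiala \cite{bf} and of balanced survey sampling \cite{dt} with a mean-zero linear tilt, in the spirit of \cite{als}. The six-particle construction uses an approximate form of complete mixability \cite{ww}, the two-point decomposition familiar from Skorokhod embedding, and a theorem of Bobkov \cite{bobkov}.

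Section \ref{sec:frame} defines the samplers and states the conditions. Section \ref{sec:main} contains the results, and Section \ref{sec:sum} discusses their scope. The proofs are in the Appendix.

\subsection{Notation}

For a measure $\mu$ and a kernel $k$ we write $\mu(\varphi)=\int\varphi\,d\mu$ and $k\varphi(x)=\int k(x,dy)\varphi(y)$. We set $\osc(\varphi)=\sup\varphi-\inf\varphi$. The standard normal distribution function is $\Phi$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the one-dimensional target, the initial temperature and the kernel family. We write $x\asymp y$ when $cy\le x\le Cy$.

\section{Framework}\label{sec:frame}

\subsection{Algorithm and Set-Up}

Let $\lambda$ be a finite non-zero measure on a Borel set $E\subseteq\mathbb{R}$. The examples to keep in mind are Lebesgue measure on a compact set and counting measure on a finite set. Throughout, $g:E\to\mathbb{R}$ is \emph{bounded, measurable and not $\lambda$-a.e.\ constant}. Fix $\phi_0\in[0,1)$. For $\phi\in[\phi_0,1]$, let $\pi_{[\phi]}\propto e^{\phi g}\lambda$ be a probability measure and let $k_{[\phi]}$ be a Markov kernel that preserves it. We wish to estimate
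\[
c_d=\big(\lambda(e^{g})/\lambda(e^{\phi_0g})\big)^d .
\]

A \emph{schedule} is a deterministic sequence $\phi_0<\phi_1<\dots<\phi_p=1$, with increments $\delta_n=\phi_{n+1}-\phi_n$. It is \emph{equidistant} if all $\delta_n$ are equal. Put $\pi_n=\pi_{[\phi_n]}$, and $k_n=k_{[\phi_n]}$ for $n\ge1$. We treat initialization as a move by setting $k_0(x,\cdot)=\pi_0$. On $E^d$ we use $\Pi_n=\pi_n^{\otimes d}$ and $K_n=k_n^{\otimes d}$. A \emph{sampler} is any algorithm of the form in Figure \ref{fig:smc}.

\begin{figure}[h]
\hrule\medskip
\begin{enumerate}
\item[0.] Fix weights $w_0^1,\dots,w_0^N\ge0$ with sum one. Let each $\check X_0^i$ have law $\Pi_0$; these values play no role. For $n=0,\dots,p-1$, perform Steps 1--3.
\item[1.] \emph{Move.} Given the past $\F_n$, draw $(X_n^1,\dots,X_n^N)$ from any joint law whose $i$-th marginal is $K_n(\check X_n^i,\cdot)$.
\item[2.] \emph{Reweight.} Set $\tilde w_{n+1}^i=w_n^i\exp\{\delta_n\sum_{j=1}^d g(X_{n,j}^i)\}$.
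\item[3.] \emph{Resample.} Draw points $\check X_{n+1}^i$ and weights $w_{n+1}^i\ge0$ such that, given everything so far, $\sum_i w_{n+1}^i\varphi(\check X_{n+1}^i)$ has mean $\sum_i\tilde w_{n+1}^i\varphi(X_n^i)$ for each bounded $\varphi$. Leaving the points and weights unchanged is allowed, and is always done when $n=p-1$.
\item[4.] Return $\hat c_d=\sum_i w_p^i$.
\end{enumerate}
\hrule
\caption{SMC samplers with coupled moves.}\label{fig:smc}
\end{figure}

Every sampler is unbiased (Lemma \ref{lem:mart}). As in \cite{bcjw}, its relative $\mathbb{L}_2$-error is
\[
\V=\Exp\big[(\hat c_d/c_d-1)^2\big],
\]
and its \emph{cost} is $Npd$, the number of one-dimensional transitions. We distinguish three nested classes.
\begin{itemize}
\item \emph{Independent} samplers: given $\F_n$, the particles $X_n^1,\dots,X_n^N$ are independent. This class contains the algorithm of \cite{bcjw}.
\item \emph{Co-ordinatewise} samplers: given $\F_n$, the $d$ vectors $(X_{n,j}^1,\dots,X_{n,j}^N)$, $1\le j\le d$, are independent. The whole population then moves by a product kernel, whose factors may depend on the past in any way.
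\item \emph{General} samplers: there is no restriction.
\end{itemize}
Let $\mathcal{C}_{\rm ind}(d)$, $\mathcal{C}_{\rm co}(d)$ and $\mathcal{C}_{\rm gen}(d)$ be the least costs at which these classes achieve $\V\le1$.

The second class contains the usual antithetic and Latin hypercube couplings. It also contains sequential quasi-Monte Carlo based on a scrambled net or a randomly shifted lattice, when each one-dimensional transition uses its own co-ordinates of the point set. The reason is that these randomizations act on the co-ordinates independently.

\subsection{Conditions}

\begin{itemize}
\item[(\textbf{A1})] \emph{Minorization.} There are $\theta\in(0,1)$ and a probability measure $\varsigma$ with $k_{[\phi]}(x,\cdot)\ge\theta\varsigma$ for all $x\in E$ and $\phi\in(\phi_0,1]$.
\item[(\textbf{A2})] \emph{Lipschitz dependence.} $\sup_x\|k_{[\phi]}(x,\cdot)-k_{[\phi']}(x,\cdot)\|_{tv}\le C|\phi-\phi'|$ for $\phi,\phi'\in(\phi_0,1]$.
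\item[(\textbf{A3})] \emph{Positivity.} In (A1) one may take $\varsigma=\lambda/\lambda(E)$.
\end{itemize}
Conditions (A1) and (A2) are those of \cite{bcjw}. We use (A2) and (A3) only for the upper bound on $\mathcal{C}_{\rm co}$. All three hold for Metropolis kernels with a fixed symmetric proposal density that is bounded below on $E\times E$.

\subsection{Look-Ahead Functions}\label{sec:mart}

Let $r_n\propto e^{\delta_ng}$ be the density of $\pi_{n+1}$ with respect to $\pi_n$. Define, backwards in time,
\[
h_p=f_p=1,\qquad h_n=r_nf_{n+1},\qquad f_n=k_nh_n .
\]
Capital letters denote products over co-ordinates: $H_n(x)=\prod_jh_n(x_j)$, and likewise $F_n$ and $R_n$. For the analysis we rescale the weights by deterministic factors, so that Step 2 multiplies $w_n^i$ by $R_n(X_n^i)$ and $c_d=1$. Then
\begin{equation}\label{eq:M}
M_n=\sum_iw_n^iF_n(\check X_n^i),\qquad
M_n'=\sum_iw_n^iH_n(X_n^i)=\sum_i\tilde w_{n+1}^iF_{n+1}(X_n^i)
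\end{equation}
are the conditional means of $\hat c_d$ just before and just after the $n$-th move. All our results come from estimating the increments of this martingale.

\section{Main Results}\label{sec:main}

\subsection{Optimal Costs as $d\to\infty$}

\begin{theorem}\label{th:cost}
Assume (A1). For all large $d$:
\begin{itemize}
\item[(i)] $\mathcal{C}_{\rm ind}(d)\asymp d^2$. The least cost among general samplers that never resample also has order $d^2$.
\item[(ii)] $\mathcal{C}_{\rm co}(d)\ge c\,d^{5/3}$. If (A2--3) also hold, then $\mathcal{C}_{\rm co}(d)\le C\,d^{5/3}(\log d)^{4/3}$.
\item[(iii)] $\mathcal{C}_{\rm gen}(d)\asymp d^{3/2}\sqrt{\log d}$.
\end{itemize}
\end{theorem}

This is deduced in Appendix \ref{app:cost} from the more detailed statements that follow.

\subsection{Lower Bounds}

The next theorem is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{th:lower}
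Assume (A1). For $d\ge C$, any $N$ and any schedule:
\begin{itemize}
\item[(i)] every independent sampler has $\V\ge c\,d/(Np)$;
\item[(ii)] every sampler that never resamples has $1+\V\ge N^{-1}e^{cd/p}$;
\item[(iii)] every co-ordinatewise sampler has
\[
\V\ge\min\Big\{\frac{c\,d^2}{Np^3},\ \frac{c\,d}{N}-1\Big\}.
\]
\end{itemize}
Moreover:
\begin{itemize}
\item[(iv)] there is $a>0$ such that $\V\to\infty$ along every sequence of general samplers with $d\to\infty$ and $Np\le a\sqrt{d\log d}$.
\end{itemize}
\end{theorem}

\begin{rem}
The exponents have a simple explanation. Put $s=\sqrt d/p$. A move changes a particle's contribution to \eqref{eq:M} by a factor that is nearly log-normal, with variance of order $s^2$. Independent moves therefore give an error $ps^2/N$. A co-ordinatewise coupling can cancel the part of this factor that is additive over co-ordinates. With far fewer particles than co-ordinates it cannot cancel the pairwise part, which gives $ps^4/N$. A general coupling can cancel that too. What remains is the chance that one particle outgrows the whole population, which for fixed $N$ decays exponentially in $1/s^2$.
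\end{rem}

\subsection{Co-ordinatewise Couplings}

\subsubsection{From One Dimension to $d$ Dimensions}

We first show that variance reduction for a one-dimensional move carries over to $\hat c_d$. Fix a \emph{template} $\alpha_1,\dots,\alpha_N>0$ with sum one. A \emph{block sampler} is a co-ordinatewise sampler with the equidistant schedule and $w_0^i=\alpha_i$. It resamples only at the multiples $\tau$ of
\[
m=\big\lfloor c_*\,p^2/(d\log d)\big\rfloor
\]
with $0<\tau<p$, where $c_*$ is a small constant fixed in the proof. At such a time it draws the $\check X_\tau^i$ independently from the normalized weighted sample. It then sets $w_\tau^i=\alpha_iZ_\tau$, where $Z_\tau=\sum_i\tilde w_\tau^i$.

The relative weights $\omega_i=(w_n^i/\alpha_i)/\max_l(w_n^l/\alpha_l)$ measure the drift from the template. Write $Y^i=X_{n,j}^i$. We ask that, for every $n$ and $j$ and conditionally on $\F_n$:
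\begin{itemize}
\item[(B1)] $\max_i\alpha_i\le\beta$, and $\Var\sum_i\alpha_i\varphi_i(Y^i)\le\beta\sum_i\alpha_i\Var\varphi_i(Y^i)$ for all bounded $\varphi_1,\dots,\varphi_N$;
\item[(B2)] $\Var\sum_i\alpha_i\omega_ih_n(Y^i)\le\epsilon/p^2$ whenever $\min_i\omega_i\ge1/4$.
\end{itemize}
Independent moves with the uniform template have $\beta=1/N$ and $\epsilon=C/N$. The aim is to make $\epsilon$ much smaller than $\beta$. The following is proved in Appendix \ref{app:block}.

\begin{prop}\label{prop:block}
Assume (A1). There is $C$ such that, if $d\ge C$, $N\le d$ and $C\sqrt d\log d\le p\le d$, then every block sampler satisfying (B1--2) has
\[
\V\le C\Big(\frac{\epsilon\,d}{p}+\frac{\beta\,d^2\log d}{p^3}\Big),
\]
provided the right-hand side is at most one.
\end{prop}

\subsubsection{The Exponent $5/3$}

With a geometric template, $\mathcal{O}(\log d)$ particles suffice to give $\epsilon=\mathcal{O}(d^{-2})$. This leads to the next theorem, proved in Appendix \ref{app:ladder}.

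\begin{theorem}\label{th:ladder}
Assume (A1--3). There is $C$ such that, whenever
\[
d\ge C,\qquad C\log d\le N\le d,\qquad C\sqrt d\log d\le p\le d,\qquad Np^3\ge Cd^2\log^2d,
\]
some block sampler with at most $N$ particles has
\[
\V\le\frac{C\,d^2\log^2d}{Np^3}.
\]
If $E$ is finite and $\lambda$ is counting measure, then (A2) is not needed, and the coupling depends only on the current weights and transition probabilities.
\end{theorem}

\begin{rem}
In this range, and for $N\le cd$, Theorems \ref{th:lower}(iii) and \ref{th:ladder} determine the least error of a co-ordinatewise sampler within a factor $C\log^2d$. For the schedule $p=d$ of \cite{bcjw}, that error is $1/(Nd)$ up to logarithms. With independent moves it is at least $c/N$.
\end{rem}

\subsubsection{Random-Walk Metropolis}

Let $E$ be a compact interval, $\lambda$ Lebesgue measure and $g$ Lipschitz. Fix $\sigma>0$. A Metropolis step from $x$ uses a uniform point $u\in(0,1)^2$. It proposes $y=x+\sigma\Phi^{-1}(u_1)$, and accepts if $y\in E$ and $u_2\le e^{\phi_n(g(y)-g(x))}$. At time $0$, one applies the quantile function of $\pi_0$ to $u_1$.

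The \emph{stratified sampler} is the block sampler with $N=q^4$ particles, $q$ an integer, and the uniform template, which moves as follows. Sort the particles by weight into $q$ sets of equal size. Then, independently for each co-ordinate $j$:
\begin{enumerate}
\item Sort each set by its $j$-th co-ordinate into $q$ groups of $q^2$ particles.
\item Independently in each group, assign the $q^2$ cells of the regular grid on $(0,1)^2$ to the particles by a uniform random permutation.
\item Move each particle's $j$-th co-ordinate using an independent uniform point of its cell.
\end{enumerate}
Apart from the sorting, this is no more expensive than independent moves. The following is proved in Appendix \ref{app:rwm}.

\begin{theorem}\label{th:rwm}
In this setting there is $C$ such that, if $d\ge C$, $N=q^4\le d$ and $C\sqrt d\log d\le p\le d$, then the stratified sampler has
\[
\V\le C\Big(\frac{d}{N^{5/4}p}+\frac{d^2\log d}{Np^3}\Big),
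\]
provided the right-hand side is at most one. In particular, it achieves $\V\le1$ at cost $\mathcal{O}(d^{21/11}(\log d)^{1/11})$.
\end{theorem}

\subsection{General Couplings}

The last result matches Theorem \ref{th:lower}(iv) with a fixed number of particles. Its proof is in Appendix \ref{app:six}.

\begin{theorem}\label{th:six}
Assume (A1). There is $C$ such that, for $d\ge2$ and $p\ge C\sqrt{d\log d}$, some general sampler with $N=6$ and the equidistant schedule has $\V\le C/p$.
\end{theorem}

\begin{rem}
There is thus an abrupt change at the scale $d^{3/2}\sqrt{\log d}$. Below a small multiple of this cost the error of every sampler diverges. Above a large multiple it can tend to zero.
\end{rem}

\section{Summary}\label{sec:sum}

Under (A1--3), the cost of estimating $c_d$ has exponent $2$ for independent moves, $5/3$ for co-ordinatewise couplings and $3/2$ for general couplings. The rate in \cite{bcjw} is therefore optimal for the algorithm studied there. Improving it within Figure \ref{fig:smc} takes both resampling and dependence between particles.

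These statements concern a class of samplers. For a product target, $c_d$ itself reduces to one-dimensional integrals. The coupling in Theorem \ref{th:six}, and that in Theorem \ref{th:ladder} for infinite $E$, use the functions $h_n$, which are as hard to obtain as $c_d$. Their purpose is to show that the lower bounds are sharp. The stratified sampler and the finite-state construction do not use these functions. Our lower bounds apply to the $\mathbb{L}_2$-error of $\hat c_d$ with a deterministic schedule, and say nothing about other estimators.

We do not know whether (A3) can be removed from Theorem \ref{th:ladder}, and we have not optimized the exponent $21/11$. It would also be useful to know whether stratification gains a power of $d$ for targets with dependent co-ordinates.

\appendix
\section{Proofs}

\subsection{Preliminary Results}

Assume (A1) throughout. Put $b=\osc(g)$ and $\tilde\delta_n=\sum_{l=n}^{p-1}(1-\theta)^{l-n}\delta_l$. Define
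\[
v_n=\frac{k_n(h_n^2)}{f_n^2}-1,\qquad \nu_n(dx)=f_n(x)\pi_n(dx),\qquad\bar v_n=\nu_n(v_n),
\]
so that $v_p=0$. For $x\in E^d$ let $S_n(x)=\sum_jv_n(x_j)$.

\begin{lem}\label{lem:h}
For every schedule and $0\le n<p$:
\begin{itemize}
\item[(i)] $\osc(k_n\varphi)\le(1-\theta)\osc(\varphi)$ and $\Var_{\pi_n}(k_n\varphi)\le(1-\theta)\Var_{\pi_n}(\varphi)$ for bounded $\varphi$. This also holds for $n=p$.
\item[(ii)] $\pi_n(h_n)=\pi_n(f_n)=1$ and $e^{-b}\le h_n,f_n\le e^b$. Also $\osc(f_n)\le\osc(h_n)\le C\tilde\delta_n$ and $\|v_n\|_\infty\le C\tilde\delta_n^2$.
\item[(iii)] $\bar v_n+\bar v_{n+1}\ge c\,\delta_n^2$.
\item[(iv)] For $q=1,2$,
\[
\sum_n\|v_n\|_\infty^q\le C\sum_n\delta_n^{2q},\qquad
\sum_n\bar v_n^{\,q}\ge c\sum_n\delta_n^{2q},\qquad
\sum_n\delta_n^{2q}\ge c\,p^{1-2q}.
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) The case $n=0$ is trivial. Otherwise write $k_n=\theta\varsigma+(1-\theta)k'$ with $k'$ a Markov kernel. This gives the first claim. Invariance gives $(1-\theta)\pi_nk'\le\pi_n$. So, if $\pi_n(\varphi)=0$,
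\[
\Var_{\pi_n}(k_n\varphi)=(1-\theta)^2\Var_{\pi_n}(k'\varphi)\le(1-\theta)^2\pi_nk'(\varphi^2)\le(1-\theta)\pi_n(\varphi^2).
\]

(ii) We have $\pi_n(f_n)=\pi_n(h_n)=\pi_{n+1}(f_{n+1})$ and $e^{-b\delta_n}\le r_n\le e^{b\delta_n}$. The first claims follow by backward induction. Next,
\[
\osc(h_n)\le e^{b\delta_n}(1-\theta)\osc(h_{n+1})+C\delta_n .
\]
Iterating, and using $\sum_l\delta_l\le1$, gives $\osc(h_n)\le C\tilde\delta_n$. The bound on $v_n$ follows.

(iii) By (i) and (ii),
\[
\bar v_n\ge e^{-b}\{\Var_{\pi_n}(h_n)-\Var_{\pi_n}(f_n)\}\ge c\Var_{\pi_n}(h_n)\ge c\Var_{\pi_n}(f_n).
\]
Since $r_n-1=(h_n-f_{n+1})/f_{n+1}$ and $\pi_n\le e^b\pi_{n+1}$,
\[
\Var_{\pi_n}(r_n)\le C\{\Var_{\pi_n}(h_n)+\Var_{\pi_{n+1}}(f_{n+1})\}\le C(\bar v_n+\bar v_{n+1}).
\]
On the other hand $|r_n(x)-r_n(y)|\ge e^{-b}\delta_n|g(x)-g(y)|$. Hence $\Var_{\pi_n}(r_n)\ge c\delta_n^2\Var_{\pi_n}(g)\ge c\delta_n^2$.

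(iv) The first bound follows from (ii) and Young's convolution inequality, the second from (iii), and the third from Jensen's inequality.
\end{proof}

For the $n$-th move we use the notation
\[
a_i=w_n^iF_n(\check X_n^i),\qquad
\xi_{ij}=\frac{h_n(X_{n,j}^i)}{f_n(\check X_{n,j}^i)}-1,\qquad
L_i=\prod_{j=1}^d(1+\xi_{ij}).
\]
Thus $M_n=\sum_ia_i$ and $M_n'=\sum_ia_iL_i$. Given $\F_n$ and for fixed $i$, the $\xi_{ij}$ are independent and centred, with variances $v_n(\check X_{n,j}^i)$. This holds for every coupling.

\begin{lem}\label{lem:mart}
For every sampler, $M_0,M_0',M_1,\dots,M_{p-1}',M_p$ is a martingale from $1$ to $\hat c_d$. For bounded $\varphi$,
\begin{equation}\label{eq:one}
\Exp\sum_ia_i\varphi(\check X_n^i)=\nu_n^{\otimes d}(\varphi).
\end{equation}
For a co-ordinatewise sampler,
\begin{equation}\label{eq:anova}
\Var(M_n'\mid\F_n)=\sum_{\emptyset\ne J\subseteq\{1,\dots,d\}}\Exp\Big[\Big(\sum_ia_i\prod_{j\in J}\xi_{ij}\Big)^2\,\Big|\,\F_n\Big].
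\end{equation}
\end{lem}

\begin{proof}
The martingale property follows from Steps 1 and 3, and the end values from $f_0=f_p=1$. Since $\Pi_nK_n(R_n\varphi)=\Pi_{n+1}(\varphi)$, induction gives $\Exp\sum_iw_n^i\varphi(\check X_n^i)=\Pi_n(\varphi)$. Applying this to $F_n\varphi$ yields \eqref{eq:one}. For \eqref{eq:anova}, expand the products $L_i$. Terms with different $J$ are orthogonal, because the co-ordinates move independently.
\end{proof}

In particular, $\V$ is the sum of the mean squared increments of the martingale, and each term of the martingale has second moment at most $1+\V$. By Cauchy--Schwarz, Jensen's inequality and \eqref{eq:one}, we also have
\begin{equation}\label{eq:cs}
\Exp\sum_ia_i^2\varphi(\check X_n^i)^2\ge N^{-1}\nu_n^{\otimes d}(\varphi)^2 .
\end{equation}

\subsection{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We may assume $\V<\infty$.

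(i) By independence, $\Var(M_n'\mid\F_n)\ge\sum_ia_i^2S_n(\check X_n^i)$. Write $\nu=\nu_n^{\otimes d}$. Then $\nu(S_n)=d\bar v_n$ and $\Var_\nu(S_n)\le d\bar v_n\|v_n\|_\infty$. When $\bar v_n>0$, H\"older's inequality gives
\[
\nu(\sqrt{S_n})^2\ge\frac{\nu(S_n)^3}{\nu(S_n^2)}\ge\frac{(d\bar v_n)^2}{d\bar v_n+\|v_n\|_\infty}\ge d\bar v_n-\|v_n\|_\infty .
\]
The resulting bound is trivial when $\bar v_n=0$. Now \eqref{eq:cs} and Lemma \ref{lem:h}(iv) give $\V\ge N^{-1}(cd-C)\sum_n\delta_n^2$, which proves (i).

(ii) Without resampling, $\hat c_d=\sum_iw_0^iW^i$ with $W^i=\prod_nR_n(X_n^i)\ge0$. Each particle is marginally a Markov chain with kernels $K_n$. Hence $\Exp(W^i)^2=(1+V_1)^d$, where $V_1$ is the error for $N=d=1$ and the same schedule. In that case $a_1\ge e^{-b}$ at every step, so $V_1\ge e^{-b}\sum_n\bar v_n\ge c/p$ by \eqref{eq:one}. Dropping the non-negative cross terms in $\Exp\hat c_d^{\,2}$ gives $1+\V\ge N^{-1}(1+c/p)^d$.

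(iii) Fix $n$ and condition on $\F_n$. Let $B_j$ be the positive semi-definite $N\times N$ matrix with entries $\sqrt{a_ia_{i'}}\Cov(\xi_{ij},\xi_{i'j})$. The term $J=\{j,l\}$ in \eqref{eq:anova} equals $\tr(B_jB_l)$. Every positive semi-definite $N\times N$ matrix $B$ satisfies $(\tr B)^2/N\le\tr(B^2)\le(\tr B)^2$. Keeping only the terms with $|J|=2$, we obtain
\begin{align*}
2\Var(M_n'\mid\F_n)&\ge\tr\Big[\Big(\sum_jB_j\Big)^2\Big]-\sum_j\tr(B_j^2)\\
&\ge\frac1N\Big(\sum_ia_iS_n(\check X_n^i)\Big)^2-d\,\|v_n\|_\infty^2M_n^2 .
\end{align*}
By Jensen's inequality and \eqref{eq:one}, the last line has mean at least $d^2\bar v_n^2/N-d\|v_n\|_\infty^2(1+\V)$. Summing over $n$ and using Lemma \ref{lem:h}(iv) gives, for some constants $c_1$ and $C_1$,
\[
2\V\ge\Big(\frac{c_1d^2}{N}-C_1d\,(1+\V)\Big)\sum_n\delta_n^4 .
\]
Either $1+\V\ge c_1d/(2C_1N)$, or the bracket is at least $c_1d^2/(2N)$. Since $\sum_n\delta_n^4\ge cp^{-3}$, this proves (iii).

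(iv) Let $a\le1$ be a constant to be chosen. Suppose that $Np\le a\sqrt{d\log d}$ and that $\V$ stays bounded along a subsequence. We work with large $d$ in this subsequence.

\emph{The increments are small.} Dropping cross terms in $(M_n')^2$ and using \eqref{eq:cs},
\[
1+\V\ge\Exp\sum_ia_i^2\prod_j\big(1+v_n(\check X_{n,j}^i)\big)\ge N^{-1}\nu_n\big(\sqrt{1+v_n}\big)^{2d}\ge N^{-1}e^{cd\bar v_n}.
\]
The last step uses $v_n\le C$. Put $\delta_*=\max_n\delta_n\ge c/p$. By Lemma \ref{lem:h}(iii),
\begin{equation}\label{eq:dstar}
d\delta_*^2\le C\log\{N(1+\V)\}.
\end{equation}
As $N\le d$, this gives $d/p^2=\mathcal{O}(\log d)$. Then $N^2\le(d/p^2)\log d=\mathcal{O}(\log^2d)$. Returning to \eqref{eq:dstar}, we get $d\delta_*^2=\mathcal{O}(\log\log d)$.

\emph{Many steps are noisy.} The increments with $\delta_n\ge(1-\phi_0)/(2p)$ cover at least half of $[\phi_0,1]$, so there are at least $c/\delta_*$ of them. By Lemma \ref{lem:h}(iii), there is a constant $c_2$ such that at least $c/\delta_*\ge d^{1/2-o(1)}$ steps have $\bar v_n\ge c_2/p^2$. Fix such a step.

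Call $x\in E^d$ \emph{typical} if $S_n(x)\ge d\bar v_n/2$. For typical $x$,
\begin{equation}\label{eq:typ}
\frac{c_2N^2}{2a^2\log d}\le S_n(x)\le Cd\delta_*^2=\mathcal{O}(\log\log d).
\end{equation}
By Chebyshev's inequality, the other points have $\nu_n^{\otimes d}$-measure at most $4\|v_n\|_\infty/(d\bar v_n)=o(1)$. Let $A$ be the sum of the $a_i$ over particles with $\check X_n^i$ typical. Then $A\le M_n$, and $\Exp A\ge1/2$ by \eqref{eq:one}. Hence the event $\mathcal{A}=\{A\ge M_n/4\}$ satisfies $\Exp[M_n\mathbb{I}_{\mathcal{A}}]\ge1/4$, and so $\Exp[M_n^2\mathbb{I}_{\mathcal{A}}]\ge1/16$.

\emph{A large fluctuation cannot be cancelled.} On $\mathcal{A}$, some typical particle $i$ has $a_i\ge M_n/(4N)$. If $L_i\ge8N$, then $M_n'\ge2M_n$ whatever the other particles do. So on $\mathcal{A}$,
\[
\Var(M_n'\mid\F_n)\ge M_n^2\,\mathbb{P}(L_i\ge8N\mid\F_n).
\]
Write $S=S_n(\check X_n^i)$. We have $|\xi_{ij}|\le C\delta_*\le1/2$. On $[-1/2,1/2]$ the function $\log(1+\xi)$ is at least $\xi-\xi^2$ and has derivative at least $2/3$. Thus $\log L_i$ has conditional mean at least $-S$ and variance at least $4S/9$. The Berry--Esseen theorem gives
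\[
\mathbb{P}(L_i\ge8N\mid\F_n)\ge1-\Phi\Big(\frac{3(\log(8N)+S)}{2\sqrt S}\Big)-\frac{C\delta_*}{\sqrt S}.
\]
By \eqref{eq:typ}, the last term is at most $d^{-1/2+o(1)}$, and the argument of $\Phi$ is at most $Ca\sqrt{\log d}+\mathcal{O}(\sqrt{\log\log d})$. This $C$ does not depend on the bound for $\V$. Choose $a$ so that $Ca\le1/4$. The probability is then at least $d^{-1/8-o(1)}$.

Summing over the noisy steps gives $\V\ge d^{3/8-o(1)}$, a contradiction.
\end{proof}

\subsection{Block Samplers}\label{app:block}

From now on the schedule is equidistant and $s=\sqrt d/p$. By Lemma \ref{lem:h}, the functions $r_n$, $h_n$ and $f_n$ are uniformly within $C/p$ of $1$. They have $\pi_n$-mean one, so
\begin{equation}\label{eq:logmean}
|\pi_n(\log r_n)|+|\pi_n(\log f_n)|\le C/p^2 .
\end{equation}
For bounded $u:E\to\mathbb{R}$, put $U_n[u](x)=\sum_j\{u(x_j)-\pi_n(u)\}$. Let $\rho=1-\theta/2$.

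\begin{lem}\label{lem:exp}
Let $0\le\tau\le n\le p$. Consider the chain with $\bar X_\tau=x$ and $\bar X_{l+1}\sim K_l(\bar X_l,\cdot)$, and put $W_n=\prod_{l=\tau}^{n-1}R_l(\bar X_{l+1})$. There is $c_0>0$ such that, if $|t|\le c_0p$ and $\osc(u)\le c_0$, then for all $x$
\[
\Exp_x\big[W_n^t\,e^{U_n[u](\bar X_n)}\big]\le\exp\big\{U_\tau[u'](x)+C(n-\tau)(1+t^2)s^2+Cd\osc(u)^2\big\}.
\]
Here $u'$ does not depend on $x$, and $\osc(u')\le\rho^{n-\tau}\osc(u)+C|t|/p$.
\end{lem}

\begin{proof}
Set $u_n=u-\pi_n(u)$. For $l<n$, set $\psi_l=t\log r_l+u_{l+1}$ and $u_l=\log k_l(e^{\psi_l})$. The expectation equals $\exp\sum_ju_\tau(x_j)$. By Jensen's inequality and Hoeffding's lemma,
\[
k_l\psi_l\le u_l\le k_l\psi_l+\osc(\psi_l)^2/8 .
\]
So $\osc(u_l)\le\rho\osc(\psi_l)$ whenever $\osc(\psi_l)\le4\theta$. For small $c_0$, backward induction shows that this condition always holds and that
\[
\osc(u_l)\le\rho^{n-l}\osc(u)+2b|t|/(\theta p).
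\]
Now use the invariance of $\pi_l$, the bound \eqref{eq:logmean} and $\|\pi_l-\pi_{l+1}\|_{tv}\le C/p$. They give
\[
\pi_l(u_l)\le\pi_{l+1}(u_{l+1})+C\{(1+t^2)p^{-2}+\osc(u_{l+1})^2\}.
\]
Summing, $\pi_\tau(u_\tau)\le C(n-\tau)(1+t^2)p^{-2}+C\osc(u)^2$. Take $u'=u_\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:block}]
Let $\tau\in\{0,m,2m,\dots\}$, $\tau<p$, be the start of a block, with $Z_0=1$. Put $\bar X_\tau^i=\check X_\tau^i$, and $\bar X_n^i=X_{n-1}^i$ for $\tau<n\le\min(\tau+m,p)$. Given $\F_\tau$, each path $\bar X^i$ is marginally the chain of Lemma \ref{lem:exp}. Until the next resampling, its weight is $Z_\tau\alpha_iW_n^i$.

Write $\Q_\tau[\,\cdot\,]=\Exp[Z_\tau^2\;\cdot\,]$. The total $Z_\tau$ is known before resampling, and the resampled points are conditionally identically distributed. So $\Q_\tau$ of a function of one path does not depend on $i$, and we drop this index. Define
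\[
\Psi=\max_\tau\ \sup\big\{\Q_\tau\big[e^{U_\tau[u](\bar X_\tau)}\big]:\osc(u)\le d^{-1/2}\big\}.
\]
This is finite, because $Z_\tau\le e^{bd}$. We bound $\V$ in terms of $\Psi$, and then $\Psi$ in terms of $\V$.

\emph{Step 1: one particle.} Let $t_0=4\log_2d$, and let $C_0$ be the constant of Lemma \ref{lem:exp}. Since $ms^2\le c_*/\log d$, we can fix $c_*\le1$ so that $C_0m(1+t_0^2)s^2\le\log d$. If the constant in the hypotheses on $d$ and $p$ is large enough, then also
\[
C_0t_0/p\le\tfrac14d^{-1/2},\qquad\rho^m\le\tfrac18,\qquad m\ge c/(s^2\log d),
\]
and $s$ is as small as we wish. For $n$ in the block, Lemma \ref{lem:exp} with $u=0$ gives
\begin{equation}\label{eq:Wt}
\Q_\tau[W_n^{\pm t_0}]\le d\,\Psi .
\end{equation}

Next take $t=2$ and $u=\pm(c/s)\log f_n$, with $c$ so small that $\osc(u)\le\frac12d^{-1/2}$. Together with \eqref{eq:logmean}, the lemma gives
\[
\Q_\tau\big[W_n^2\exp\{c|\log F_n(\bar X_n)|/s\}\big]\le C\Psi .
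\]
Since $|F-1|\le|\log F|\,e^{|\log F|}$ and $s$ is small, it follows that
\begin{equation}\label{eq:WF}
\Q_\tau\big[W_n^2\,(F_n(\bar X_n)-1)^q\big]\le Cs^q\Psi,\qquad q=0,2,4.
\end{equation}

\emph{Step 2: a move.} Fix $n$ and condition on $\F_n$. Write $W_i=W_n^i$, $F_i=F_n(\bar X_n^i)$ and $f_{ij}=f_n(\bar X_{n,j}^i)$, so that $a_i=Z_\tau\alpha_iW_iF_i$. We bound the terms of \eqref{eq:anova}. For $J=\{j\}$,
\[
\frac1{Z_\tau}\sum_ia_i\xi_{ij}=\sum_i\alpha_iW_i\{h_n(X_{n,j}^i)-f_{ij}\}
+\sum_i\alpha_iW_i\Big(\frac{F_i}{f_{ij}}-1\Big)\{h_n(X_{n,j}^i)-f_{ij}\}.
\]
If every $W_i$ lies in $[1/2,2]$, the first sum has variance at most $4\epsilon/p^2$, by (B2). Otherwise its variance is at most
\[
Cp^{-2}\max_iW_i^2\le Cp^{-2}\,2^{-t_0}\sum_i(W_i^{t_0}+W_i^{-t_0}).
\]
By (B1), the second sum has variance at most $C\beta p^{-2}\sum_i\alpha_iW_i^2\{(F_i-1)^2+p^{-2}\}$.

For $|J|\ge2$, condition on all co-ordinates except one in $J$, and apply (B1) to that co-ordinate. The term is then at most
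\[
\beta Z_\tau^2\|v_n\|_\infty^{|J|}\sum_i\alpha_iW_i^2F_i^2 .
\]
Also $\sum_{|J|\ge2}\|v_n\|_\infty^{|J|}\le Cs^4$, and $s^2F_i^2\le2s^2+2(F_i-1)^2$. Adding all the terms,
\[
\Var(M_n'\mid\F_n)\le CZ_\tau^2s^2\Big[\epsilon+d^{-4}\sum_i(W_i^{t_0}+W_i^{-t_0})+\beta\sum_i\alpha_iW_i^2\{(F_i-1)^2+s^2\}\Big].
\]
Take expectations, using \eqref{eq:Wt}, \eqref{eq:WF} and $N\le d$. Since $\beta\ge1/d$ and $s^2\ge1/d$,
\begin{equation}\label{eq:move}
\Exp(M_n'-M_n)^2\le C\Psi s^2(\epsilon+d^{-2}+\beta s^2)\le C\Psi(\epsilon s^2+\beta s^4).
\end{equation}

\emph{Step 3: a resampling.} Let $n=\tau+m<p$, and keep the notation $W_i$, $F_i$. We have $Z_n=Z_\tau\sum_l\alpha_lW_l$ and $\sum_i\alpha_i^2\le\beta$. So the conditional variance of $M_n-M_{n-1}'$ is at most
\[
\beta Z_n\sum_i\tilde w_n^i(F_i-1)^2=\beta Z_\tau^2\sum_{i,l}\alpha_i\alpha_lW_iW_l(F_i-1)^2 .
\]
Use $W_iW_l(F_i-1)^2\le s^2W_l^2+s^{-2}W_i^2(F_i-1)^4$ and \eqref{eq:WF}. The mean is then at most $C\beta s^2\Psi$. There are at most $p/m\le Cps^2\log d$ resampling times. With \eqref{eq:move}, this gives
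\begin{equation}\label{eq:VPsi}
\V\le C\Psi\eta,\qquad\text{where }\ \eta=\frac{\epsilon d}{p}+\frac{\beta d^2\log d}{p^3}.
\end{equation}

\emph{Step 4: bounding $\Psi$.} Let $\osc(u)\le d^{-1/2}$. For the first block, Hoeffding's lemma gives $\Q_0[e^{U_0[u](\check X_0)}]\le e^{1/8}$. For a block starting at $n=\tau+m$,
\[
\Q_n\big[e^{U_n[u](\check X_n)}\big]
=\Q_\tau\Big[\sum_{i,l}\alpha_i\alpha_lW_iW_l\,e^{U_n[u](X_{n-1}^i)}\Big]
\le\tfrac12\Q_\tau\big[W_n^2+W_n^2e^{U_n[2u](X_{n-1})}\big],
\]
where $W_n$ refers to the block starting at $\tau$. By Lemma \ref{lem:exp}, each of the two terms is at most $C\,\Q_\tau[e^{U_\tau[u'](\bar X_\tau)}]$ for some $u'$ with $\osc(u')\le\frac12d^{-1/2}$. By Cauchy--Schwarz, this is at most $C(\Psi\,\Exp Z_\tau^2)^{1/2}$.

Finally, $Z_\tau-M_\tau=Z_\tau\sum_i\alpha_i\{1-F_\tau(\check X_\tau^i)\}$. Jensen's inequality and \eqref{eq:WF} at $n=\tau$ therefore give
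\[
\Exp Z_\tau^2\le2(1+\V)+Cs^2\Psi .
\]
Combining these bounds, $\Psi\le C(1+\V+s^2\Psi)$. As $\Psi$ is finite and $s$ is small, $\Psi\le C(1+\V)$. By \eqref{eq:VPsi}, $\V\le C\eta(1+\V)$. Since $\V$ is finite, $\V\le2C\eta$ whenever $2C\eta\le1$.
\end{proof}

\subsection{The Exponent $5/3$}\label{app:ladder}

A \emph{ladder} is a set of particles divided into levels $\ell=1,\dots,D$, with $\Lambda$ particles on each level. Below, $|\cdot|$ is the Euclidean norm.

\begin{lem}\label{lem:ladder}
Let $\psi:E\to\mathbb{R}^q$ take finitely many values, with $|\psi|\le1$. Suppose that its covariance matrix $\Sigma$ under $\varsigma$ has least eigenvalue at least $\kappa>0$, and let $\Lambda\ge32q/(\kappa\theta)$. Give each particle $i$ on level $\ell$ a weight $w_i\in[2^{-\ell-2},2^{-\ell}]$ and a probability measure $\mu_i\ge\theta\varsigma$. Then there is a coupling of variables $Y^i\sim\mu_i$ such that, almost surely,
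\[
\Big|\sum_iw_i\{\psi(Y^i)-\mu_i(\psi)\}\Big|\le2q\,2^{-D}.
\]
\end{lem}

\begin{proof}
\emph{One level.} We claim that any probability measures $\mu_i'$ on level $\ell$ can be coupled so that
\begin{equation}\label{eq:level}
\Big|\sum_{i\in\text{level }\ell}w_i\{\psi(Y^i)-\mu_i'(\psi)\}\Big|\le2q\,2^{-\ell}.
\end{equation}
Consider the $\Lambda$-tuples of laws on the finite set $\psi(E)$ whose means, weighted by the $w_i$, add up to $\sum_iw_i\mu_i'(\psi)$. They form a polytope defined by non-negativity and $\Lambda+q$ equations. A vertex has at most $\Lambda+q$ positive entries, so at most $q$ of its laws are not point masses.

The tuple $(\mu_i'\circ\psi^{-1})_i$ lies in the polytope and is thus a mixture of vertices. Draw a vertex from this mixture, then draw the values $\psi(Y^i)$ from its laws. Finally draw $Y^i$ from $\mu_i'$ conditioned on that value. The marginals are correct. Given the vertex, at most $q$ of the values are random, which proves \eqref{eq:level}.

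\emph{Passing the error down.} We draw the levels in order. Let $e_\ell$ be the sum of $w_i\{\psi(Y^i)-\mu_i(\psi)\}$ over the first $\ell$ levels, with $e_0=0$. Suppose that the first $\ell-1$ levels have the correct marginals and that $|e_{\ell-1}|\le2q\,2^{-(\ell-1)}$. In particular $\Exp e_{\ell-1}=0$. Let $\Omega\ge\Lambda2^{-\ell-2}$ be the total weight of level $\ell$. For $i$ on this level, set
\[
\mu_i'(dy)=\mu_i(dy)-\Omega^{-1}\big\langle\Sigma^{-1}e_{\ell-1},\ \psi(y)-\varsigma(\psi)\big\rangle\,\varsigma(dy).
\]
The coefficient of $\varsigma(dy)$ has $\varsigma$-mean zero and absolute value at most $32q/(\kappa\Lambda)\le\theta$. So $\mu_i'$ is a probability measure.

Given the earlier levels, couple the $\mu_i'$ as in \eqref{eq:level}. The tilt is linear in $e_{\ell-1}$, so $\Exp\mu_i'=\mu_i$ and the unconditional marginals are correct. Also $\mu_i'(\psi)=\mu_i(\psi)-e_{\ell-1}/\Omega$. Hence $e_\ell$ is exactly the sum in \eqref{eq:level}, which completes the induction.
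\end{proof}

\begin{lem}\label{lem:nondeg}
Assume (A1--3). For the equidistant schedule with $p\ge C$, we have $\Var_\varsigma(h_n)\ge c/p^2$ for all $0\le n<p$.
\end{lem}

\begin{proof}
Put $\delta=(1-\phi_0)/p$ and $k=k_{n+1}$. Uniformly on $E$, we have $h_l=r_l+f_{l+1}-1+\mathcal{O}(p^{-2})$ and $r_l=1+\delta\{g-\pi_l(g)\}+\mathcal{O}(p^{-2})$. By (A2), for $n\le l<p$,
\[
h_l=\delta g+kh_{l+1}+e_l,\qquad\osc(e_l)\le C(l-n+1)/p^2 .
\]
Iterating and using Lemma \ref{lem:h}(i) gives $h_n=\delta\sum_{i=0}^{p-n-1}k^ig+e$, with $\osc(e)\le C/p^2$. Therefore
\[
h_n-kh_n=\delta(g-k^{p-n}g)+(e-ke).
\]
Write ${\rm sd}$ for standard deviation under $\pi_{n+1}$. By Lemma \ref{lem:h}(i) again,
\[
2\,{\rm sd}(h_n)\ge\delta\,(1-\sqrt{1-\theta})\,{\rm sd}(g)-C/p^2\ge c/p .
\]
By (A3), $\varsigma\ge e^{-b}\pi_{n+1}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ladder}]
Decrease $\theta$ if necessary, so that $k_0(x,\cdot)=\pi_0\ge\theta\varsigma$ as well. Choose $c_3$ so that $|c_3p(h_n-1)|\le1$ for all $n$ and $p$. At step $n$, let $\psi$ be $c_3p(h_n-1)$ rounded towards zero to a multiple of $1/d$. For large $d$, Lemma \ref{lem:nondeg} shows that $\Var_\varsigma(\psi)$ is at least a constant $\kappa$. So Lemma \ref{lem:ladder} applies with $q=1$ and a constant $\Lambda$.

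Take $D=\lceil\log_2d\rceil$ and use $T=\lfloor N/(\Lambda D)\rfloor\ge1$ ladders. On level $\ell$ the template is
\[
\alpha_i=\frac{2^{-\ell}}{T\Lambda(1-2^{-D})},
\]
so each ladder has mass $1/T$. If $\min_i\omega_i\ge1/4$, move co-ordinate $j$ of each ladder by Lemma \ref{lem:ladder}, with $w_i=2^{-\ell}\omega_i$ and $\mu_i=k_n(\check X_{n,j}^i,\cdot)$. Do this independently for different ladders and co-ordinates. Otherwise use independent moves.

Cauchy--Schwarz within each ladder, and independence between ladders, give (B1) with $\beta=1/T\le C(\log d)/N$. When $\min_i\omega_i\ge1/4$, the sum $\sum_i\alpha_i\omega_i\psi(Y^i)$ is within $C/d$ of a constant. Undoing the rounding changes it by at most $1/d$. So (B2) holds with $\epsilon=C/d^2$. Since $Np^2\le d^3$, we have $\epsilon d/p\le Cd^2/(Np^3)$. Proposition \ref{prop:block} now gives the bound.

For finite $E$, let $\psi$ instead be the vector of indicators of all states but one. Its covariance under the uniform law $\varsigma$ is non-singular. Each $h_n$ is an affine function of $\psi$ with slopes of size at most $C/p$. So (B2) again holds with $\epsilon=C/d^2$. This coupling does not involve $h_n$, and Lemma \ref{lem:nondeg} is not used.
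\end{proof}

\subsection{Random-Walk Metropolis}\label{app:rwm}

\begin{proof}[Proof of Theorem \ref{th:rwm}]
\emph{Regularity.} For $n\ge1$,
\[
k_n\varphi(x)=\varphi(x)+\int_EA_n(x,y)\{\varphi(y)-\varphi(x)\}\,dy,
\]
where $A_n$ is the density of accepted moves. It is bounded below and Lipschitz, uniformly in $n$. So (A1) holds with $\int_EA_n(x,y)\,dy\ge\theta$, and
\[
{\rm Lip}(k_n\varphi)\le(1-\theta)\,{\rm Lip}(\varphi)+C\osc(\varphi).
\]
It follows that ${\rm Lip}(h_n)\le e^{b/p}(1-\theta)\,{\rm Lip}(h_{n+1})+C/p$. Hence $\bar h=p(h_n-1)$ is bounded and Lipschitz, uniformly in $n$ and $p$.

\emph{Condition (B1).} Let $U^i$ be the points used by one group of $K=q^2$ particles. Each is uniform on $(0,1)^2$. For bounded $\varphi_i$ we have, as in \cite{owen},
\begin{equation}\label{eq:perm}
\Var\sum_i\varphi_i(U^i)\le2\sum_i\Var\varphi_i(U^i).
\end{equation}
To check this for $K\ge2$, centre the $\varphi_i$ and let $t_{iz}$ be the mean of $\varphi_i$ on cell $z$. The covariances between distinct particles add up to
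\[
-\frac{1}{K(K-1)}\sum_z\sum_{i\ne l}t_{iz}t_{lz}\le\frac1{K(K-1)}\sum_{i,z}t_{iz}^2\le\frac1{K-1}\sum_i\Var\varphi_i(U^i).
\]
The groups are independent, so (B1) holds with $\beta=2/N$.

\emph{Condition (B2).} Let $\Gamma(x,u)$ be the result of a step from $x$ driven by $u$. Fix a group, with positions $x_i$, and one of its members $i_0$. Put
\[
\Delta={\rm diam}\{x_i\}+{\rm diam}\{\omega_i\}+1/q,\qquad\varphi_i(u)=\omega_i\bar h(\Gamma(x_i,u)).
\]
Let $\varphi_*(u)=\varphi_{i_0}(u^*)$, where $u^*$ is the centre of the cell containing $u$. We claim that
\begin{equation}\label{eq:close}
\int(\varphi_i-\varphi_*)^2\,du\le C\Delta .
\end{equation}

By boundedness we may assume that $\Delta$ is small. For $n=0$ the claim holds because the quantile function of $\pi_0$ is Lipschitz. For $n\ge1$, let $y$ and $y^*$ be the proposals from $(x_i,u)$ and $(x_{i_0},u^*)$. If either is in $E$, then $u_1$ and $u_1^*$ lie in a fixed compact subinterval of $(0,1)$, and so $|y-y^*|\le C\Delta$. The two acceptance decisions can therefore differ only in two cases. Either $y$ is within $C\Delta$ of an endpoint of $E$, or $y\in E$ and $u_2$ is within $C\Delta$ of $e^{\phi_n(g(y)-g(x_i))}$. Such $u$ have measure at most $C\Delta$. For all other $u$ the two results differ by at most $C\Delta$. This proves \eqref{eq:close}.

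Each cell is used exactly once in the group, so $\sum_i\varphi_*(U^i)$ is constant. Applying \eqref{eq:perm} to the functions $\varphi_i-\varphi_*$ gives $\Var\sum_i\varphi_i(U^i)\le Cq^2\Delta$. Because of the two sortings, the values of $\Delta$ over all $q^2$ groups add up to at most $Cq$. So (B2) holds with $\epsilon=Cq^3/N^2=CN^{-5/4}$, and Proposition \ref{prop:block} gives the bound.

For the last statement, take $N\asymp(d/\log d)^{4/11}$, and take $p$ to be a large multiple of $d^{6/11}(\log d)^{5/11}$.
\end{proof}

\subsection{General Couplings}\label{app:six}

\begin{lem}\label{lem:three}
For $0<\sigma\le1$ there are $Y_1,Y_2,Y_3$, each with $\log Y_i\sim N(-\sigma^2/2,\sigma^2)$, such that $\Var(Y_1+Y_2+Y_3)\le Ce^{-c/\sigma^2}$.
\end{lem}

\begin{proof}
For $y$ in the cube $[3/4,5/4]^3$, there is a non-degenerate triangle with side lengths $y_1,y_2,y_3$. Its sides give unit vectors $e_i(y)\in\mathbb{R}^2$, smooth in $y$, with $\sum_iy_ie_i(y)=0$. Extend the $e_i$ to all $y$ by projecting onto the cube. For a planar Brownian motion $B$, solve
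\[
d\log Y_i=\langle e_i(Y),dB\rangle-\tfrac12\,dt,\qquad Y_i(0)=1 .
\]
The coefficients are bounded Lipschitz functions of $\log Y$. By L\'evy's characterization, each $\log Y_i(t)+t/2$ is a standard Brownian motion. So the $Y_i(\sigma^2)$ have the required laws.

By It\^o's formula, $d\sum_iY_i=\langle\sum_iY_ie_i(Y),dB\rangle$, which vanishes until $Y$ leaves the cube. This happens before time $\sigma^2$ with probability at most $Ce^{-c/\sigma^2}$. The fourth moments of the $Y_i(\sigma^2)$ are bounded, so Cauchy--Schwarz completes the proof.
\end{proof}

We use the following case of the main theorem of Bobkov \cite{bobkov}. Let $\eta_1,\dots,\eta_d$ be independent and centred, with $\sum_j\Exp\eta_j^2=1$. Then $\sum_j\eta_j$ can be coupled with a standard normal variable $\zeta$ so that
\begin{equation}\label{eq:bobkov}
\Big\|\sum_j\eta_j-\zeta\Big\|_4\le C\Big(\sum_j\Exp\eta_j^6\Big)^{1/4},
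\end{equation}
where $C$ is an absolute constant.

\begin{lem}\label{lem:triple}
Suppose that $s\le c$. For every $n$ and $x\in E^d$ there are $X^1,X^2,X^3$, each with law $K_n(x,\cdot)$, such that
\[
\Var\Big(\sum_{i=1}^3\frac{H_n(X^i)}{F_n(x)}\Big)\le C\big(p^{-2}+e^{-c/s^2}\big).
\]
\end{lem}

\begin{proof}
Let $X\sim K_n(x,\cdot)$ and $L=H_n(X)/F_n(x)$. Then $\log L$ is a sum of $d$ independent terms, each bounded by $C/p$ and with mean $\mathcal{O}(p^{-2})$. Its mean $\mu$ and variance $\sigma^2$ therefore satisfy $|\mu|+\sigma^2\le Cs^2\le1$. Also $\Exp L^4\le(1+C/p^2)^d\le C$. If $\sigma=0$ there is nothing to prove.

Otherwise, \eqref{eq:bobkov} gives, after rescaling, a joint law of $X$ and $\zeta\sim N(\mu,\sigma^2)$ with $\|\log L-\zeta\|_4\le C/p$. Hence
\[
\|L-e^\zeta\|_2\le\|\log L-\zeta\|_4\,\|L+e^\zeta\|_4\le C/p .
\]
Take the $Y_i$ of Lemma \ref{lem:three} and put $\zeta_i=\log Y_i+\mu+\sigma^2/2$. Draw $X^i$ from the conditional law of $X$ given $\zeta=\zeta_i$. The claim follows from the triangle inequality for standard deviations.
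\end{proof}

\begin{proof}[Proof of Theorem \ref{th:six}]
\emph{Resampling.} We use a rule that leaves the martingale unchanged. After the $n$-th reweighting, let $\bar w_i$ be the normalized weights, and put
\[
z_i=F_{n+1}(X_n^i),\qquad\bar z=\sum_i\bar w_iz_i,\qquad
D=\sum_i\bar w_i(z_i-\bar z)_+=\sum_i\bar w_i(\bar z-z_i)_+ .
\]
Make exactly one of the following choices.
\begin{itemize}
\item A particle $i$ with $z_i=\bar z$ is chosen with probability $\bar w_i$. It receives the whole weight.
\item If $D>0$, a pair with $z_i<\bar z<z_l$ is chosen with probability $\bar w_i\bar w_l(z_l-z_i)/D$. Particle $i$ receives the fraction $(z_l-\bar z)/(z_l-z_i)$ of the total weight, and particle $l$ receives the rest.
\end{itemize}
These probabilities add up to one, and the expected fraction received by particle $i$ is $\bar w_i$. So the rule is unbiased. In every outcome the weighted mean of $F_{n+1}$ is $\bar z$, and thus $M_{n+1}=M_n'$. Split each of the two survivors into three copies of equal weight, or a single survivor into six.

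\emph{Moves.} Before each move, the population consists of two triples. Within a triple the weights, the transition laws and the values of $F_n$ agree. At $n=0$ this holds with $w_0^i=1/6$, because $K_0$ ignores its starting point. Move each triple by Lemma \ref{lem:triple}. Then
\[
\Exp[(M_n')^2\mid\F_n]\le M_n^2\,\big\{1+C(p^{-2}+e^{-cp^2/d})\big\},
\]
and so $1+\V\le\exp\{C/p+Cp\,e^{-cp^2/d}\}$. If $p$ is at least a large enough multiple of $\sqrt{d\log d}$, then $e^{-cp^2/d}\le p^{-2}$. This gives $\V\le C/p$.
\end{proof}

\subsection{Optimal Costs}\label{app:cost}

\begin{proof}[Proof of Theorem \ref{th:cost}]
(i) Suppose that $\V\le1$. For an independent sampler, Theorem \ref{th:lower}(i) gives $Np\ge cd$. Without resampling, Theorem \ref{th:lower}(ii) gives $Np\ge cdN/\log(2N)\ge cd$. Conversely, a single particle with the equidistant schedule has
\[
1+\V\le\prod_n(1+\|v_n\|_\infty)^d\le e^{Cd/p}.
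\]
So $p$ of order $d$ suffices, which is the rate of \cite{bcjw}.

(ii) If $\V\le1$, Theorem \ref{th:lower}(iii) gives $Np^3\ge cd^2$ or $N\ge cd$. In both cases $Np\ge cd^{2/3}$. For the upper bound, apply Theorem \ref{th:ladder} with $N\asymp\log d$ and $p\asymp(d^2\log d)^{1/3}$.

(iii) This follows from Theorems \ref{th:lower}(iv) and \ref{th:six}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{als} R.~Alweiss, Y.~P.~Liu and M.~Sawhney. Discrepancy minimization via a self-balancing walk. \emph{Proc.\ STOC}, 2021.
\bibitem{anand} K.~Anand, W.~Feng, G.~Freifeld, H.~Guo and J.~Wang. Approximate counting for spin systems in sub-quadratic time. \emph{Proc.\ ICALP}, 2024.
\bibitem{bf} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl.\ Math.} 3, 1981.
\bibitem{bcj} A.~Beskos, D.~Crisan and A.~Jasra. On the stability of sequential Monte Carlo methods in high dimensions. \emph{Ann.\ Appl.\ Probab.} 24, 2014.
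\bibitem{bcjw} A.~Beskos, D.~Crisan, A.~Jasra and N.~Whiteley. Error bounds and normalizing constants for sequential Monte Carlo in high dimensions. arXiv:1112.1544, 2011.
\bibitem{bo} S.~Bizjajeva and J.~Olsson. Antithetic sampling for sequential Monte Carlo methods with application to state-space models. \emph{Ann.\ Inst.\ Statist.\ Math.} 68, 2016.
\bibitem{bobkov} S.~G.~Bobkov. Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. \emph{Probab.\ Theory Related Fields} 170, 2018.
\bibitem{chen} X.~Chen, Z.~Chen, K.~Liu and X.~Zhang. Subquadratic counting via perfect marginal sampling. arXiv:2604.02235.
\bibitem{cg} N.~Chopin and M.~Gerber. Sequential quasi-Monte Carlo: introduction for non-experts, dimension reduction, application to partly observed diffusion processes. arXiv:1706.05305.
\bibitem{delmoral} P.~Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
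\bibitem{ddj} P.~Del Moral, A.~Doucet and A.~Jasra. Sequential Monte Carlo samplers. \emph{J.\ R.\ Statist.\ Soc.\ B} 68, 2006.
\bibitem{dt} J.-C.~Deville and Y.~Till\'e. Efficient balanced sampling: the cube method. \emph{Biometrika} 91, 2004.
\bibitem{gc} M.~Gerber and N.~Chopin. Sequential quasi Monte Carlo. \emph{J.\ R.\ Statist.\ Soc.\ B} 77, 2015.
\bibitem{guo} H.~Guo, H.~Liu, X.~Yang, Y.~Yin and Y.~Zhang. Optimal simulated annealing for partition function estimation. arXiv:2609.20337.
\bibitem{kolm} V.~Kolmogorov. A faster approximation algorithm for the Gibbs partition function. \emph{Proc.\ COLT}, 2018.
\bibitem{llt} P.~L'Ecuyer, C.~L\'ecot and B.~Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. \emph{Oper.\ Res.} 56, 2008.
\bibitem{lefay} Y.~Le Fay, N.~Chopin and M.~Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.
\bibitem{neal} R.~M.~Neal. Annealed importance sampling. \emph{Statist.\ Comput.} 11, 2001.
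\bibitem{owen} A.~B.~Owen. Monte Carlo variance of scrambled net quadrature. \emph{SIAM J.\ Numer.\ Anal.} 34, 1997.
\bibitem{patel} A.~R.~Patel, T.~Campbell and A.~Bouchard-C\^ot\'e. Densely annealed importance sampling: asymptotic normality, adaptive schedules and parallel-in-time implementation. arXiv:2612.40430.
\bibitem{stein} M.~Stein. Large sample properties of simulations using Latin hypercube sampling. \emph{Technometrics} 29, 1987.
\bibitem{syed} S.~Syed, A.~Bouchard-C\^ot\'e, K.~Chern and A.~Doucet. Optimised annealed sequential Monte Carlo samplers. arXiv:2408.12057.
\bibitem{ww} B.~Wang and R.~Wang. The complete mixability and convex minimization problems with monotone marginal densities. \emph{J.\ Multivariate Anal.} 102, 2011.
\bibitem{welch} L.~R.~Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans.\ Inform.\ Theory} 20, 1974.
\end{thebibliography}

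\end{document}
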